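# A Simple Proof of the VC Dimension Bound for Higher-Order Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt proved that higher-order read-$k$ neurons with $n$ inputs and individual degree $d$ have Vapnik-Chervonenkis dimension at most $2kn\log(2edkn)$. We give a short proof of this theorem, with the same constants, that uses only elementary linear algebra. Each monomial is named after a sample point, and the same points determine the weights. A dichotomy is then described by one bit and a table with $kn$ cells. The proof needs neither a count of neuron structures nor any bound on the number of linearly separable dichotomies. As a by-product, $k$ can be dropped from the logarithm, and we show that the resulting bound is asymptotically tight for a wide range of parameters.

## 1 Introduction

A higher-order neuron, or sigma-pi unit, forms a weighted sum of products of its inputs. A learning algorithm for such a unit chooses a discrete object, the set of monomials, and a continuous one, the vector of weights. The number of examples it needs is governed by the Vapnik-Chervonenkis (VC) dimension of the class from which it chooses. The main theorem of Schmitt [8] says that this dimension is at most $2kn\log(2edkn)$ if each of the $n$ variables occurs in at most $k$ monomials, with exponent at most $d$. Later work treats networks and other sparseness conditions [9, 10].

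The proof in [8] handles the two choices separately. It counts the possible sets of monomials and multiplies by a quoted bound on the number of dichotomies of a threshold gate. That bound rests on the function-counting theorem (see Cover [3]) and an estimate for sums of binomial coefficients. The outcome is an implicit inequality, whose solution is omitted there. More recent bounds for sparse linear classes and for unions of classes follow the same plan, using Sauer's lemma [7]; see Ahsen and Vidyasagar [1] and Depersin [4, Lemma 1]. We know of no earlier proof of the theorem that departs from this plan.

In this paper the two counts and the results behind them are replaced by one injection. The weights of $r$ monomials can be pinned down by $r$ sample points, so there is exactly one point available to serve as the *name* of each monomial. If every occurrence of a variable records the name of its monomial, then the same record identifies the monomials and their weights. Describing a dichotomy by a few labeled points is the idea of sample compression, due to Littlestone and Warmuth [6], and it is well known for a fixed linear class [2, 5]. Our way of finding the points is the usual argument for basic solutions in linear programming (see, e.g., [11]). The step we add is the use of these points as names.

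The paper is organized as follows. Section 2 fixes the notation. Section 3 proves the theorem without appeal to any cited result. It then reads off the bound $O(kn\log(2dn))$, which also holds for the pseudo dimension. Section 4, on which the proof does not depend, gives a lower bound $\Omega(kn\log n)$. Section 5 concludes.

## 2 Basic Definitions

Throughout, $n,k,d$ are positive integers and logarithms are to base 2. We write a *higher-order neuron* on the inputs $x_1,\dots,x_n$ as

$$f=c+w_1M_1+\dots+w_rM_r, \tag{1}$$

where $r\ge 0$, the $M_j$ are distinct non-constant monomials, the *constant term* $c$ is real, and the *weights* $w_j$ are nonzero reals. A term whose weight becomes zero is deleted. The neuron is *read-$k$* if no variable occurs in more than $k$ of the $M_j$. It has *individual degree $d$* if no exponent exceeds $d$. Let $\mathcal N(n,k,d)$ be the class of neurons with both properties. Changing $c$, changing weights and deleting terms never lead out of this class.

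A *dichotomy* of a finite set $S\subseteq\mathbb R^n$ is a map $y:S\to\{-1,1\}$. A function $f$ *induces* $y$ if $f(s)\ge0$ where $y(s)=1$ and $f(s)<0$ where $y(s)=-1$. A class *shatters* $S$ if its members induce all dichotomies of $S$, and its *VC dimension* is the largest size of a set that it shatters. The *pseudo dimension* of a class $\mathcal F$ is the VC dimension of the functions $(x,t)\mapsto f(x)-t$ with $f\in\mathcal F$. With *sigmoidal activation*, the neuron (1) computes $\sigma\circ f$, where $\sigma(u)=1/(1+e^{-u})$.

## 3 Upper Bounds

The result to be proved is Theorem 1 of [8].

**Theorem 1** *The VC dimension of $\mathcal N(n,k,d)$ is at most $2kn\log(2edkn)$.*

We first show how to choose one sample point for each monomial.

**Lemma 2** *Let $y$ be a dichotomy of a finite set $S$ and let $\delta>0$. Suppose that some neuron (1) in $\mathcal N(n,k,d)$ satisfies*

$$c\in\{-1,1\}\qquad\text{and}\qquad y(s)f(s)\ge\delta\quad\text{for all } s\in S. \tag{2}$$

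*Then it can be chosen so that, for suitable $s_1,\dots,s_r\in S$, the $r\times r$ matrix $(M_j(s_i))$ is invertible and*

$$f(s_i)=\delta\,y(s_i)\qquad\text{for } i=1,\dots,r. \tag{3}$$

**Proof.** Call $s\in S$ *slack* if $y(s)f(s)>\delta$. Among the neurons in the class that satisfy (2), take $f$ so that $r$ plus the number of slack points is least. Let $T$ be the set of points of $S$ that are not slack.

Suppose that a combination $h=u_1M_1+\dots+u_rM_r$ with some $u_j\ne0$ vanishes on $T$. Scale it so that $u_j=w_j$. In $f-th$, increase $t$ from $0$ until a slack point ceases to be slack or $t=1$, whichever comes first. The constant term and the values on $T$ do not move, so (2) still holds. But we have lost a slack point or the monomial $M_j$, contrary to the choice of $f$.

Hence the matrix $(M_j(s))$ with rows indexed by $s\in T$ has rank $r$. Any $r$ independent rows give the required points. □

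**Proof of Theorem 1.** Let $S$ be shattered, and put $m=|S|$ and $q=kn$. Since $2\log(2e)>4$, we may assume $m\ge4q$.

For each dichotomy $y$ take a neuron $f$ that induces it. Raising $c$ slightly makes $c\neq0$ and $y(s)f(s)>0$ on $S$. Dividing by $|c|$ then makes $c=\pm1$. There are finitely many pairs $(y,s)$, so (2) holds with a single $\delta>0$ for all $y$. Fix this $\delta$, and for each $y$ choose a neuron and points $s_1,\dots,s_r$ as in Lemma 2.

Form a table with one row of $k$ cells for each variable, by the following rule:

> If $x_i$ occurs in $M_j$ with exponent $a\ge1$, write $(s_j,\,y(s_j),\,a)$ in a free cell of row $i$.

The neuron is read-$k$, so there is enough room. Unused cells stay blank.

The table and the bit $c$ determine $y$. Indeed, every $s_j$ appears with its label because $M_j$ is not constant, and the $s_j$ are distinct because the matrix is invertible. So $M_j$ is the product of the powers $x_i^a$ over the cells that mention $s_j$. Now (3) is a known, invertible linear system for the weights. This gives $f$, and $f$ gives $y$.

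Each of the $q$ cells has at most $2dm+1\le edm$ possible contents. Therefore

$$2^m\le 2(edm)^q\le(2edq)^q\,(m/q)^q\le(2edq)^q\,2^{m/2},$$

where the last step uses $u\le2^{u/2}$ for $u=m/q\ge4$. Taking logarithms yields $m\le2q\log(2edq)$. □

This completes the proof of the main result. The same table gives a little more, because the order of the cells within a row was never used. Only the set of pairs (row, entry) matters, and it consists of at most $q$ out of $N=2dnm$ possible pairs. For $m\ge4q$ and $\lambda=q/N\le1$, the number of such sets is

$$\sum_{j\le q}\binom Nj\le \lambda^{-q}(1+\lambda)^N\le(eN/q)^q\le(2edn)^q\,2^{m/2}.$$

Allowing for the bit $c$, we get $m\le2q\log(2edn)+2$. This holds trivially for $m<4q$, and it improves Theorem 1 whenever $k\ge2$.

For the pseudo dimension, note that $f(x)-x_{n+1}$ lies in $\mathcal N(n+1,k,d)$ whenever $f$ lies in $\mathcal N(n,k,d)$. With sigmoidal activation, every point $(s,t)$ of a shattered set has $0<t<1$, and $\sigma(f(s))\ge t$ is equivalent to $f(s)\ge\sigma^{-1}(t)$. We thus obtain the following statement, which contains Corollary 3 of [8].

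**Corollary 3** *The VC dimension of $\mathcal N(n,k,d)$ is at most $2kn\log(2edn)+2$. Its pseudo dimension, with or without sigmoidal activation, obeys the same bound with $n+1$ in place of $n$.*

## 4 Lower Bounds

It is natural to ask how much the table wastes. Schmitt [8] proved the lower bounds $\Omega(n\log n)$ and $\Omega(k^{1/\log3}n)$. For the first he indexes monomials by subsets, and for the second he uses extra variables to switch monomials on and off. The next construction combines his two devices, with sets of equal size as the switches.

**Theorem 4** *Let $p,k,l\ge1$ and $b=2\lceil\log(k+1)\rceil$. Then $\mathcal N(p+b2^l,k,1)$ shatters a set of $pkl$ points with coordinates in $\{0,1\}$.*

**Proof.** Write $[j]=\{1,\dots,j\}$. Since $\binom b{b/2}\ge2^{b/2}>k$, there are distinct sets $A_1,\dots,A_k\subseteq[b]$ of size $b/2$. We use variables $x_a$ for $a\in[p]$, and $z_{L,t}$ for $L\subseteq[l]$ and $t\in[b]$.

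For $(a,g,i)\in[p]\times[k]\times[l]$ define a point $s_{a,g,i}$ with coordinates in $\{0,1\}$ as follows. Among the $x$ variables only $x_a$ is $0$, and $z_{L,t}=1$ exactly when $i\in L$ and $t\in A_g$. These $pkl$ points are distinct. Given a dichotomy $y$, put $L(a,g)=\{i: y(s_{a,g,i})=-1\}$ and

$$f=-2^{l-1}+\sum_{h=1}^k\ \sum_{L\subseteq[l]}\ \prod_{t\in A_h}z_{L,t}\prod_{a':\,L(a',h)=L}x_{a'}.$$

For each $h$, every variable occurs at most once. So $f$ is read-$k$ with individual degree one.

At $s_{a,g,i}$ the product of the $z$ variables is $1$ exactly when $h=g$ and $i\in L$, which selects $2^{l-1}$ terms. In a selected term, the product of the $x$ variables is $0$ if $L=L(a,g)$ and $1$ otherwise. Thus $f(s_{a,g,i})$ is $-1$ if $i\in L(a,g)$ and $0$ otherwise, so $f$ induces $y$. □

Fix $0<\varepsilon<1$, let $n$ be large, and suppose $k\le2^{n^{1-\varepsilon}}$. With $p=\lfloor n/2\rfloor$ and $l=\lfloor\log(n/(2b))\rfloor$, the construction uses at most $n$ variables and $l\ge\varepsilon\log n-O(1)$. It therefore shatters $\Omega(kn\log n)$ points. The bound carries over to the pseudo dimension by using the threshold $0$, or $1/2$ in the sigmoidal case. Together with Corollary 3 this determines the order of growth.

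**Corollary 5** *Fix $0<\varepsilon<1$ and $C>0$. For $k\le2^{n^{1-\varepsilon}}$ and $d\le n^C$, the VC dimension of $\mathcal N(n,k,d)$ is $\Theta(kn\log n)$ as $n\to\infty$, with constants depending only on $\varepsilon$ and $C$. The same holds for the pseudo dimension, with or without sigmoidal activation.*

## 5 Conclusions

Schmitt's upper bound follows from one extremal choice and one injection. The proof covers arbitrary real inputs, needs no general position assumption, and allows a constant term in addition to as many as $kn$ other monomials. It also explains the form of the bound. Each occurrence of a variable costs one cell, and the individual degree affects only the number of possible entries. The total degree never enters, since it does not matter how many cells mention the same point.

For polynomially bounded $d$, and $k$ as in Corollary 5, counting unordered tables gives the VC dimension up to a constant factor. We have not determined the exact dependence on $d$ when the exponents are much larger.
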